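\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Gain}{\mathcal{G}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Statistical Inadmissibility of Rank Tests\\
and Within-Vector Rank Normalization}
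\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gap-sensitive operators can beat optimal rank operators uniformly, even in
problems that are invariant under monotone rescaling. In all sufficiently large samples
of comparable size, the one-sided Wilcoxon, normal scores and log-rank tests are
inadmissible against monotone likelihood ratio alternatives. A correction by a product
of normalized gaps preserves the exact size under every continuous null and lowers the
power at no such alternative. It raises the power whenever the two laws are distinct
and mutually absolutely continuous. No rank test improves on the nonrandomized tests in
this way. For rank normalization, we determine how much an operator can gain at a
prescribed score distribution if its squared error may not exceed that of ranks at any
continuous distribution. The optimal error ratio converges to a universal constant
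$\kappa$, given by a Gaussian variational problem, and $0<\kappa<0.67$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When the scale of a score vector is arbitrary, it is standard to keep its ranks and
discard its gaps. \citet{Kim2025} turns this practice into axioms. He calls an operator
$Q:\R^d\to[0,1]$ admissible if it is monotone invariant, batch independent and stable in
rank space. He shows that these operators are exactly the functions of the ranks, so
that gap-sensitive relaxations such as SoftSort \citep{Prillo2020} are excluded.

The axioms leave open whether the exclusion has a cost. At one known distribution the
gaps certainly help. The usual defence of ranks is that this gain must be paid for at
some other distribution. In decision theory that assertion is also called
admissibility. We show that it fails for the classical rank tests against their
standard alternatives, and that for rank normalization it fails by a constant factor.

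We define domination for tests and normalizers in \S\ref{sec:setup}. We construct two
distributions of rank patterns such that, after weighting by gaps, the one with the
\emph{smaller} rank sum is at least as likely under every monotone likelihood ratio
alternative (Proposition~\ref{prop:reversal}). It follows that regular one-sided linear
rank tests are dominated in large samples by explicit affine-invariant tests
(Theorem~\ref{thm:tests}). We then find the asymptotically optimal improvement on rank
normalization (Theorem~\ref{thm:normalizers}) and show that it removes more than
$33\%$ of the error (Proposition~\ref{prop:kappa}). In both theorems domination is an
exact finite-sample inequality.

The classical tests are locally optimal among rank tests
\citep{Hajek1967,Lehmann2005}. Their loss relative to parametric tests within a fixed
model was computed by \citet{Bickel1978}. Admissibility of the Wilcoxon test among all
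tests is an old question, and an affirmative answer for tie-free samples is claimed in
an archived note \citep{Note2010}. Any answer is relative to a class of alternatives.
Our class contains the normal and logistic shift models and the proportional hazards
and proportional odds models with arbitrary baseline. To our knowledge, no dominating
test was known even for one of the last two models alone.

Rank normalization under squared error is equivalent to the estimation problem of
\citet{Aggarwal1955}. \citet{Read1972} improved on the invariant estimator for sample
sizes that depend on the distribution. \citet{Brown1988} proved it inadmissible, and
\citet{Yu1989} extended this to weighted losses. Brown's rule, which we use, gains a
fraction $O(1/d)$ of the risk. The constant-factor gain and its optimality are new
here. We also use the shrinkage rules of \citet{James1961} and
\citet{Bhattacharya1966}, and the device of comparing observations with random
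thresholds, familiar from \citet{Cover1987}.

\section{Setup}
\label{sec:setup}
All distributions of scores are continuous, so inputs $x\in\R^d$ are almost surely
tie-free. We write $x_{(1)}<\dots<x_{(d)}$ for the sorted coordinates and $R_i(x)$ for
the rank of $x_i$.

\paragraph{Rank tests.}
Let $d=m+n$, and let the coordinates be independent, the first $m$ with law $F$ and the
last $n$ with law $G$. A \emph{test} is a measurable $Q:\R^d\to[0,1]$. The \emph{word}
$w(x)\in\{0,1\}^d$ has $w_j=1$ when $x_{(j)}$ comes from the second sample, and a
\emph{rank test} is a function of the word. The \emph{rank sum} of a word is
$W(w)=\sum_j jw_j$.

A \emph{one-sided linear rank test} equals $1$, a constant, or $0$ according as
$L(w)=\sum_j a_{d,j}w_j$ is above, equal to, or below a critical value. We call the
scores $a_{d,1}\le\dots\le a_{d,d}$ \emph{regular} if $\sum_j a_{d,j}^2=O(d)$ and there
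are a nondegenerate closed interval $J\subset(0,1)$ and a continuous $\psi>0$ on $J$
with
\begin{equation}
  \max_{j/d\in J}\bigl|d\,(a_{d,j+1}-a_{d,j})-\psi(j/d)\bigr|\to0.
  \label{eq:regular}
\end{equation}
Examples are the Wilcoxon scores $j/d$, the van der Waerden scores, the expected normal
order statistics, and the expected exponential order statistics. The last give the exact
log-rank test for uncensored data.

\paragraph{Alternatives.}
We write $F\preceq G$ (\emph{monotone likelihood ratio}) if $dG/d(F+G)$ has a
nondecreasing version. This relation is preserved by common increasing rescalings.

\begin{definition}[Dominating test]
\label{def:dominate}
A test $Q^*$ \emph{dominates} $Q$ if the following hold.

\smallskip\noindent
\textbf{(D1) Exact size.} $\E_{F,F}Q^*=\E_{F,F}Q$ for every $F$.

\smallskip\noindent
\textbf{(D2) No loss.} $\E_{F,G}Q^*\ge\E_{F,G}Q$ whenever $F\preceq G$.

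\smallskip\noindent
\textbf{(D3) Strict gain.} The inequality in (D2) is strict whenever $F$ and $G$ are
distinct and mutually absolutely continuous.
\end{definition}

\paragraph{Cell integrals.}
Put $\mu_0=dF$ and $\mu_1=dG$. The joint law of the word and the order statistics is
$m!\,n!\prod_j\mu_{w_j}(dz_j)$ on $z_1<\dots<z_d$. For an interval $I$ and a word $w$ of
any length $k$, let
\begin{equation}
  S_I(w):=\int_{z_1<\dots<z_k,\ z_j\in I}\ \prod_{j=1}^k\mu_{w_j}(dz_j),
\end{equation}
with value $1$ for the empty word. If $F\preceq G$, the map $(F+G)/2$ carries
$\mu_0,\mu_1$ to measures on $[0,1]$ with densities $2(1-f)$ and $2f$, where $f$ is
nondecreasing. We can approximate $f$ in $L^1$ by smooth nondecreasing functions with
values in $(0,1)$, and then every $S_I(w)$ converges. So a non-strict polynomial
inequality between cell integrals need only be proved for such \emph{smooth pairs} and
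nondegenerate intervals.

\paragraph{Normalizers.}
Now let $X_1,\dots,X_d$ be independent with a common law $F$. A \emph{normalizer} is a
measurable $Q:\R^d\to\R^d$. Its target is the vector of population percentiles:
\begin{equation}
  \Risk(Q,F):=\E_F\sum_{i=1}^d\bigl(Q_i(X)-F(X_i)\bigr)^2.
\end{equation}
The best function of the ranks is the conditional mean $\bar\rho_i=R_i/(d+1)$. Summing
the variances of the uniform order statistics shows that its risk is $r_d=d/(6(d+1))$
for every $F$. The \emph{dominating class} is
\begin{equation}
  \mathcal D_d:=\{Q:\Risk(Q,F)\le r_d\text{ for every continuous }F\}.
\end{equation}

\section{Statistical Inadmissibility}
\label{sec:tests}
Locally, a regular linear rank test gives the same credit to each step of a $1$ to the
right. But a gap known to contain a fixed threshold tends to be longer than its
neighbours, so a step across it deserves more credit. This is the inspection paradox.
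Our first proposition is a version that holds for all $F\preceq G$ at once.

For $1\le j\le14$, consider the word of length $14$ whose only $1$ is at position $j$.
Let $e_j'$ and $e_j''$ be its first and last seven letters.

\begin{proposition}
\label{prop:gap}
There are probability vectors $p^A,p^B$ on $\{1,\dots,14\}$ and constants $\eta>0$ and
$\delta\in(0,1]$ with $\sum_j j\,(p^B_j-p^A_j)=\eta$ and the following property. For all
$F\preceq G$ and intervals $I<I'$, the numbers $\alpha_j=S_I(e_j')S_{I'}(e_j'')$ are
nondecreasing in $j$, and
\begin{equation}
  \sum_j(p^A_j-p^B_j)\,\alpha_j\ \ge\ \delta\,(\alpha_{14}-\alpha_1).
  \label{eq:gap}
\end{equation}
\end{proposition}

\begin{proof}
Take a smooth pair and let $\ell=dG/dF$. Let $Z_1<\dots<Z_{14}$ consist of seven
independent draws from $F$ conditioned on $I$ and seven from $F$ conditioned on $I'$.
Then $\alpha_j=C\,\E\ell(Z_j)$, where $C=\mu_0(I)^7\mu_0(I')^7/7!^2$. Hence
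\[
  \alpha_{l+1}-\alpha_l
  =C\int\Pr(\text{exactly $l$ of the $Z_j$ lie below $z$})\,\ell'(z)\,dz\ \ge0.
\]
Write the nonnegative polynomial $q(t)=t(2t-1)^2(7t^2-7t+1)^2$ as
$\sum_{l=0}^7c_l\binom7l t^l(1-t)^{7-l}$. Its coefficients are
\[
  (c_0,\dots,c_7)=\Bigl(0,\ \tfrac17,\ -\tfrac47,\ \tfrac{48}{35},\ -\tfrac{74}{35},\
  \tfrac{16}7,\ -\tfrac{12}7,\ 1\Bigr),
\]
with sum $2/5$. Extend them by $c_{14-l}=c_l$, so that $\sum_{l=1}^{13}c_l=-1/5$.

For $z\in I$, the number of $Z_j$ below $z$ is binomial with seven trials. For
$z\in I'$, the same is true of the number above $z$. Between the two intervals the
number below $z$ is $7$, and elsewhere it is $0$ or $14$. In each case
$\sum_lc_l\Pr(\text{exactly $l$ below $z$})$ is a value of $q$ on $[0,1]$. Thus
$\sum_{l=1}^{13}c_l(\alpha_{l+1}-\alpha_l)\ge0$.

Put $c_l'=c_l+1/130$ for $1\le l\le13$ and $c_0'=c_{14}'=0$, and let
$h_j=c_{j-1}'-c_j'$. Summation by parts gives
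\[
  \sum_jh_j=0,\qquad \sum_jjh_j=-\frac1{10},\qquad
  \sum_jh_j\alpha_j\ge\frac{\alpha_{14}-\alpha_1}{130}.
\]
Take $p^A$ and $p^B$ to be the normalized positive and negative parts of $h$.
\end{proof}

\begin{remark}
The polynomial $q$ comes from the five-point Gauss--Lobatto rule. The essential point
is that its integral $1/20$ is less than $1/16$.
\end{remark}

Under $p^A$ the rank sum is smaller only on average. To modify a test we need two sets
of words lying on opposite sides of its critical value. We will adjust rank sums using
a step whose likelihood ratio is close to $1$ under \emph{every} alternative, however
extreme. For $N\ge3$ let
\[
  y^0=1^N0^N,\qquad y^1=1^{N-1}\,0\,1\,0^{N-1},
\]
where the exponents on the letters denote repetition. Then $W(y^1)=W(y^0)+1$.

\begin{proposition}
\label{prop:step}
For all $F\preceq G$ and every interval $I$,
\begin{equation}
  S_I(y^0)\le S_I(y^1)\le\Bigl(1+\frac5{2N-4}\Bigr)S_I(y^0).
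\end{equation}
\end{proposition}

\begin{proof}
Take a smooth pair. The first inequality holds for the integrands, since $\ell=dG/dF$ is
nondecreasing. For the second, both words have $N$ letters of each kind, so we may
condition $F$ and $G$ on $I$. Put $u=1-F$ and $t=G$. Use $\zeta=\log(t/u)\in\R$ as a
coordinate on the interior of $I$, and let $r(\zeta)=\log(ut)$. Then $r\le-|\zeta|$,
$|r'|<1$, and
\[
  t=e^{(r+\zeta)/2},\quad u=e^{(r-\zeta)/2},\quad
  dG=\tfrac12t(1+r')\,d\zeta,\quad dF=\tfrac12u(1-r')\,d\zeta.
\]
The ratio $dG/dF=e^\zeta(1+r')/(1-r')$ is nondecreasing. Its logarithmic derivative
therefore gives $r''\ge-(1-r'^2)/2\ge-1/2$.

Let $V=\int e^{Nr}d\zeta$. We have $\int e^{Nr}r'=0$, and integration by parts gives
$\int e^{Nr}r'^2=-N^{-1}\int e^{Nr}r''\le V/(2N)$. So both functions
$f_\pm=e^{Nr/2}(1\pm r')$ satisfy $\norm{f_\pm}_2^2\le V(1+1/(2N))$. Now
\[
  (N-1)!^2\,S_I(y^0)=\frac1N\int t^{N-1}u^N\,dG=\frac V{2N},
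\]
while
\begin{align*}
  (N-1)!^2\,S_I(y^1)
  &=\iint_{z<z'}t(z)^{N-1}u(z')^{N-1}\,dF(z)\,dG(z')\\
  &=\frac14\iint_{\zeta<\zeta'}f_-(\zeta)f_+(\zeta')\,
    e^{-(N-2)(\zeta'-\zeta)/2}\,d\zeta\,d\zeta'
  \ \le\ \frac{\norm{f_-}_2\norm{f_+}_2}{2(N-2)}
\end{align*}
by Young's convolution inequality. The ratio is at most $(2N+1)/(2N-4)$.
\end{proof}

\begin{proposition}
\label{prop:reversal}
There are a length $K$, a division of $\{1,\dots,K\}$ into $r$ consecutive blocks, and
probability distributions $A,B$ on words of length $K$ with the following properties.
All words in their supports have the same number of ones. The rank sum equals a constant
$W_0$ on $\supp A$ and equals $W_0+2$ on $\supp B$. For all $F\preceq G$ and intervals
$I_1<\dots<I_r$,
\begin{equation}
  \sum_w\bigl(A(w)-B(w)\bigr)\prod_{i=1}^rS_{I_i}(w^{(i)})\ \ge\ 0,
  \label{eq:reversal}
\end{equation}
where $w^{(i)}$ is the $i$th block of $w$. The inequality is strict if $F$ and $G$ are
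mutually absolutely continuous, every $I_i$ has positive mass, and $dG/dF$ is not
almost surely constant on $I_1$.
\end{proposition}

\begin{proof}
Choose an integer $T\ge3/\eta$, put $M=13T+2$, and choose $N$ with
$5/(2N-4)\le\delta/(6M^2)$. Our words consist of $T$ pairs of blocks
$e'_{j_t},e''_{j_t}$, followed by $M$ blocks each equal to $y^0$ or $y^1$. If $s$ of the
latter equal $y^1$, the rank sum is $\sum_tj_t+s$ plus a constant.

Under $A$, draw the $j_t$ independently from $p^A$ and put $s=14T-\sum_tj_t$. Under $B$,
draw them from $p^B$ and put $s=14T+2-\sum_tj_t$. In both cases $0\le s\le M$, and we
choose the $s$ blocks equal to $y^1$ uniformly at random. The rank sums are as claimed,
and
\begin{equation}
  \E_As-\E_Bs=T\eta-2\ge1.
  \label{eq:surplus}
\end{equation}

It suffices to treat mutually absolutely continuous pairs and intervals of positive
mass, since this covers smooth pairs. All cell integrals are then positive. Let
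$\alpha^t_j$ be the numbers of Proposition~\ref{prop:gap} for the $t$th pair of
intervals, rescaled so that $\alpha^t_{14}=1$. Put
\[
  \alpha=\prod_t\alpha^t_{j_t},\qquad \omega=\sum_t(1-\alpha^t_1).
\]
Then $0<\alpha\le1$ and $\alpha\ge1-\omega$. By \eqref{eq:gap}, the $t$th factor has a
mean under $A$ at least $1+\delta(1-\alpha_1^t)$ times its mean under $B$. Independence
gives
\begin{equation}
  \E_A\alpha\ge(1+\delta\omega)\,\E_B\alpha.
  \label{eq:product}
\end{equation}

On the last $M$ intervals write $S(y^1)/S(y^0)=1+\varepsilon_i$, and let $\varepsilon$
be the average of the $\varepsilon_i$. Proposition~\ref{prop:step} gives
$0\le\varepsilon_i\le\delta/(6M^2)$. Let $\gamma_s$ be the mean of
$\prod_{i\in E}(1+\varepsilon_i)$ over subsets $E$ of size $s$. Since
$e^z\le1+z+z^2$ on $[0,1]$,
\[
  1+s\varepsilon\le\gamma_s\le1+s\varepsilon+M^2\varepsilon^2\le1+2M\varepsilon.
\]
The left side of \eqref{eq:reversal} is a positive multiple of
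$\Delta=\E_A[\alpha\gamma_s]-\E_B[\alpha\gamma_s]$.

If $\delta\omega>2M\varepsilon$, then \eqref{eq:product} gives
$\Delta\ge(\delta\omega-2M\varepsilon)\E_B\alpha>0$. If $\delta\omega\le2M\varepsilon$,
then \eqref{eq:surplus} and \eqref{eq:product} give
\[
  \Delta\ge\varepsilon\bigl(\E_A[\alpha s]-\E_B[\alpha s]\bigr)-M^2\varepsilon^2
  \ge\varepsilon(1-M\omega-M^2\varepsilon)
  \ge\varepsilon\Bigl(1-\frac{3M^2\varepsilon}\delta\Bigr)\ge\frac\varepsilon2.
\]
So $\Delta\ge0$, and $\Delta>0$ whenever $\omega>0$. If $dG/dF$ is not constant on
$I_1$, then $\alpha^1_7>\alpha^1_1$, and hence $\omega>0$.
\end{proof}

\begin{proposition}
\label{prop:criterion}
Let $Q$ be any rank test. Suppose there are nonempty words $u,v$ such that $Q(uwv)=0$
for all $w\in\supp A$ and $Q(uwv)=1$ for all $w\in\supp B$. Let $k_0$ be the length of
$u$, and let $k_1<\dots<k_r$ be the positions in $uwv$ at which the blocks end. Put
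$D(uwv)=A(w)-B(w)$, and $D=0$ on all other words. Then $Q$ is dominated by the test
\begin{equation}
  Q^*(x):=Q(x)+D(w(x))\prod_{i=0}^r\frac{x_{(k_i+1)}-x_{(k_i)}}{x_{(d)}-x_{(1)}}.
  \label{eq:Qstar}
\end{equation}
\end{proposition}

\begin{proof}
The product lies in $[0,1]$ and $|D|\le1$. Also $D>0$ only where $Q=0$, and $D<0$ only
where $Q=1$. So $Q^*$ is a test.

The product of the gaps is the Lebesgue measure of the set of $t=(t_0,\dots,t_r)$ with
$x_{(k_i)}<t_i<x_{(k_i+1)}$ for all $i$. Write $u=\sigma u'$ and $v=v'\tau$, where
$\sigma,\tau$ are letters. Let $\Delta(t)$ be the left side of \eqref{eq:reversal} for
$I_i=(t_{i-1},t_i)$. Integrating out all order statistics but the two extremes gives
\[
  \E_{F,G}(Q^*-Q)=m!\,n!\int_{a<t_0<\dots<t_r<b}
  \frac{S_{(a,t_0)}(u')\,\Delta(t)\,S_{(t_r,b)}(v')}{(b-a)^{r+1}}\,
  \mu_\sigma(da)\,dt\,\mu_\tau(db).
\]
If $F=G$, a cell integral depends on its word only through the length, so $\Delta=0$.
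This proves (D1), and \eqref{eq:reversal} proves (D2).

For (D3), choose $c$ such that $p=\mu_0\{dG/dF\le c\}$ lies in $(0,1)$. The set on which
\[
  F(a)<F(t_0)<p<F(t_1)<\dots<F(t_r)<F(b)
\]
has positive measure. The integrand is positive there by
Proposition~\ref{prop:reversal}.
\end{proof}

\begin{theorem}[Statistical inadmissibility]
\label{thm:tests}
Fix regular scores and $\lambda\in(0,1/2)$. For all sufficiently large $d$ and all
$m,n\ge\lambda d$ with $m+n=d$, every one-sided linear rank test with these scores and
size in $[\lambda,1-\lambda]$ is dominated by a test of the form \eqref{eq:Qstar}. In
particular, this holds for the Wilcoxon, normal scores and log-rank tests.
\end{theorem}

\begin{proof}
We find the words $u,v$ of Proposition~\ref{prop:criterion}. Under the null, $L$ has
variance $O(d)$. By Chebyshev's inequality the critical value is
$c=\bar L+O(\sqrt d)$, where $\bar L$ is the null mean.

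Shrink $J$ so that $\max_J\psi<\frac32\min_J\psi$, and let $\psi_0$ be the value of
$\psi$ at the left endpoint. Among the positions $j$ with $j/d\in J$, reserve the first
$K$ for $w$ and call the set of the others $\Lambda$. Allocate
$\lfloor n|\Lambda|/d\rfloor$ ones to $\Lambda$, and the ones not used by $w$ or
$\Lambda$ to the outside positions. Both regions then have a proportion $n/d+O(1/d)$ of
ones. If both are arranged uniformly at random, $L$ has mean $\bar L+O(\sqrt d)$, and
the outside contribution has variance $O(d)$. Fix an outside arrangement whose
contribution is within $O(\sqrt d)$ of its mean.

By \eqref{eq:regular}, packing the ones of $\Lambda$ to the left puts their contribution
below its mean by at least a constant times $d$. Packing them to the right puts it above
by such an amount. For large $d$ we thus have $L<c$ in the first case and $L>c$ in the
second, for all $w$ in the two supports. Pass from the first arrangement to the second
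by adjacent transpositions. Each raises $L$ by at most $(\frac32+o(1))\psi_0/d$.

The reserved positions contribute a constant plus $(W(w)+o(1))\psi_0/d$. So the open
interval from $\max_{\supp A}L$ to $\min_{\supp B}L$ has length $(2+o(1))\psi_0/d$. It
moves from below $c$ to above $c$ in steps shorter than its length, and at some step it
contains $c$. That arrangement gives $u$ and $v$.
\end{proof}

\begin{remark}
The use of gaps is essential. A nonrandomized Wilcoxon, normal scores or log-rank test
is the unique rank test of its size that maximizes the slope of the power at the null,
for logistic shift, normal shift or exponential scale alternatives respectively
\citep[Chapter~II]{Hajek1967}. So no rank test dominates it. The test \eqref{eq:Qstar}
is batch independent, invariant under increasing affine maps, and smooth away from ties.
By (D3), it also proves inadmissibility within the proportional hazards model and within
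the proportional odds model.
\end{remark}

\section{The Dominating Class}
\label{sec:normalizers}
For normalizers we can say how large the improvement is. Let $\BB$ be a Brownian bridge
and $\norm\cdot$ the norm of $L^2[0,1]$, so that $\E\norm\BB^2=1/6$. Let $H^1_0$ be the
space of absolutely continuous $\theta$ with $\theta(0)=\theta(1)=0$ and
$\theta'\in L^2$. With the infimum taken over measurable $\hat\theta:L^2\to L^2$, define
\begin{equation}
  \kappa:=6\inf\Bigl\{\E\norm{\hat\theta(\BB)}^2:\
  \E\norm{\hat\theta(\theta+\BB)-\theta}^2\le\tfrac16\text{ for all }\theta\in H^1_0\Bigr\}.
  \label{eq:kappa}
\end{equation}

\begin{theorem}[Optimal improvement]
\label{thm:normalizers}
For every continuous distribution $F_*$,
\begin{equation}
  \lim_{d\to\infty}\ \inf_{Q\in\mathcal D_d}\frac{\Risk(Q,F_*)}{r_d}=\kappa.
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
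\end{proof}

\begin{proposition}[Size of the improvement]
\label{prop:kappa}
We have $0<\kappa<0.67$.
\end{proposition}

\begin{proof}
Expand in the functions $\sqrt2\sin(\pi k\,\cdot)/(\pi k)$ and multiply the loss by
$\pi^2$. We then observe independent $\xi_k\sim N(\theta_k,1)$ with $\theta\in\ell^2$.
The loss is $\sum_kk^{-2}(\hat\theta_k-\theta_k)^2$, and the permitted risk is
$\pi^2/6$.

At $\theta=(2,0,0,\dots)$ a permitted rule has $\E_\theta\hat\theta_1>0.7$. By
Cauchy--Schwarz, $(\E_\theta\hat\theta_1)^2\le e^4\,\E_0\hat\theta_1^2$. Hence
$\kappa>0$.

For the upper bound we average James--Stein rules, following
\citet{Bhattacharya1966}. Put $s_j=\xi_1^2+\dots+\xi_j^2$, $p_j=j^{-2}-(j+1)^{-2}$, and
\[
  \hat\theta^{(j)}=\Bigl(1-\frac43\,\frac{(j-2)_+}{s_j}\Bigr)(\xi_1,\dots,\xi_j),
  \qquad \hat\theta_k=k^2\sum_{j\ge k}p_j\,\hat\theta^{(j)}_k.
\]
Since $4/3\le2$, the rule $\hat\theta^{(j)}$ has unweighted quadratic risk at most $j$
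\citep{James1961}. By convexity, $\hat\theta$ has risk at most $\sum_jjp_j=\pi^2/6$.

At $\theta=0$ we have $\E[\xi_k^2/(s_is_j)]=1/(i(j-2))$ for $k\le i\le j$ and $j\ge3$.
Expanding the square shows that the risk at $0$ is
$\frac{\pi^2}6-\frac83V_1+\frac{16}9V_2$, where
\begin{align*}
  V_1&=\sum_{j\ge3}(j-2)p_j=\sum_{i\ge3}i^{-2}>0.3949,\\
  V_2&=\sum_{i\ge3}\bigl(i^{-4}-(i+1)^{-4}\bigr)\Bigl(1-\frac2i\Bigr)\sum_{k\le i}k^2
  =\sum_{i\ge3}\Bigl(i^{-2}-\tfrac43i^{-3}-\tfrac13i^{-4}\Bigr)<0.2856.
\end{align*}
This risk is less than $1.1$, and $1.1<0.67\,\pi^2/6$.
\end{proof}

\begin{remark}
The normalizers we construct are permutation equivariant, and clipping their outputs to
$[0,1]$ can only lower the loss. For an equivariant $Q$, the estimator
$\hat F(t)=Q_d(X_1,\dots,X_{d-1},t)$ satisfies $\E\int(\hat F-F)^2dF=\Risk(Q,F)/d$.
Every symmetric estimator arises in this way, and $\bar\rho$ gives Aggarwal's estimator.
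So $\kappa$ is also the optimal limiting risk ratio in the problem of
\citet{Brown1988}, when $\hat F$ is not required to be monotone.
\end{remark}

\section{Discussion}
\label{sec:discussion}
Monotone invariance is a design requirement with a statistical cost. In both problems
above, the model and the loss are invariant under increasing bijections. Nevertheless,
optimal operators in the class of \citet{Kim2025} are uniformly beaten by operators that
depend on the values of the scores.

The results do not yet give practical procedures. Our construction yields $K$ of order
$10^{16}$, and the gain in power from \eqref{eq:Qstar} is very small.
Theorem~\ref{thm:tests} makes no assertion about the larger class of stochastically
ordered alternatives. The gain in Theorem~\ref{thm:normalizers} is substantial, but it
is attained at a prescribed distribution and we give no rate of convergence. We have
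not determined the numerical value of $\kappa$, or the smallest sample size at which the
Wilcoxon test is dominated in the sense of Definition~\ref{def:dominate}.

\appendix
\section{Proofs}
\label{app:proofs}
The difficulty in Theorem~\ref{thm:normalizers} is that the Gaussian approximation is
local and inexact, while membership in $\mathcal D_d$ allows no error at any $F$. We
combine three corrections of $\bar\rho$. The first is a truncation of a nearly optimal
Gaussian rule. The second is a James--Stein rule that pays for the errors of the first.
The third is Brown's rule, which pays for what remains far from $F_*$.

For $\hat\theta(y)=y+g(y)$, the reduction in risk from $1/6$ is
\[
  \Gamma_\theta(g):=-\E\bigl[2\ip{g(\theta+\BB)}\BB+\norm{g(\theta+\BB)}^2\bigr].
\]
Divide $[0,1]$ into $k$ equal cells. For a function $f$, let $f^\flat$ be the step
function equal to $\frac12\bigl(f(\frac{i-1}k)+f(\frac ik)\bigr)$ on cell $i$. Let
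$V_k=\{f^\flat:f(0)=f(1)=0\}\subset L^2$. Each $y\in V_k$ equals $\tilde y^\flat$ for a
unique continuous $\tilde y$ that is linear on cells and vanishes at $0$ and $1$.

The vector $Z=\BB^\flat$ is a nondegenerate Gaussian in $V_k$, with covariance $\Sigma$.
We have $\E\norm Z^2\le1/4$, and $\E\norm{\BB-Z}^2\to0$ as $k\to\infty$. So the third
largest eigenvalue of $\Sigma$ tends to $1/(9\pi^2)$. We always take $k$ large enough
that it exceeds $1/100$. For $\theta\in V_k$, define $\Gamma^k_\theta$ in the same way
as $\Gamma_\theta$, with $Z$ in place of $\BB$.

\begin{lemma}
\label{lem:truncate}
Suppose $\Gamma_\theta(g)\ge0$ for all $\theta\in H^1_0$, and let $\varepsilon>0$. For
all large $k$ there is a continuous, compactly supported $g_0:V_k\to V_k$ with
\[
  \Gamma^k_0(g_0)\ge\Gamma_0(g)-\varepsilon,\qquad
  \Gamma^k_\theta(g_0)\ge-\frac\varepsilon{2+\norm\theta^2}\quad\text{for all }\theta\in V_k.
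\]
\end{lemma}

\begin{proof}
The hypothesis and Cauchy--Schwarz give $\E\norm{g(\theta+\BB)}^2\le2/3$. The process
$\BB^\perp=\BB-\tilde Z$ is independent of $Z$. Let $\bar g(y)$ be the projection onto
$V_k$ of $\E g(\tilde y+\BB^\perp)$, which is defined for almost every $y$. Then
$\E\ip{\bar g(\theta+Z)}Z=\E\ip{g(\tilde\theta+\BB)}Z$, and Jensen's inequality gives
\[
  \E\norm{\bar g(\theta+Z)}^2\le\E\norm{g(\tilde\theta+\BB)}^2\le\tfrac23,\qquad
  \Gamma^k_\theta(\bar g)\ge\Gamma_{\tilde\theta}(g)-\varepsilon_k,
\]
where $\varepsilon_k=2(\E\norm{\BB-Z}^2)^{1/2}\to0$.

We next obtain a moment bound that is uniform in $k$. Let $Z'$ be an independent
centered Gaussian with covariance $\Sigma^2$. Let $\lambda_i$ be the eigenvalues of
$\Sigma$, whose sum is at most $1/4$. In eigencoordinates, the density of $Z+Z'$
relative to $Z$ is
\[
  \prod_i(1+\lambda_i)^{-1/2}\exp\Bigl(\frac{z_i^2}{2(1+\lambda_i)}\Bigr)
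  \ge e^{-1/8}e^{2\norm z^2/5}.
\]
Applying the second moment bound at $\theta+Z'$ and averaging gives
\begin{equation}
  \E\bigl[\norm{\bar g(\theta+Z)}^2e^{2\norm Z^2/5}\bigr]\le1.
  \label{eq:moment}
\end{equation}

For $\omega\in(0,1)$ let $\chi(y)=(1-\omega\log(1+\norm y))_+$. Fix $\theta$ and put
\[
  x=\chi(\theta),\quad \Delta=\chi(\theta+Z)-x,\quad
  \sigma=\frac\omega{1+\norm\theta},\quad s^2=\E\norm{\bar g(\theta+Z)}^2.
\]
Since $1+\norm\theta\le(1+\norm{\theta+Z})(1+\norm Z)$, we have
$|\Delta|\le\sigma\norm Z(1+\norm Z)$. For $\tau\in(1/2,1)$, use $\chi^4\le\chi^2$ and
expand $(x+\Delta)^2$. By Cauchy--Schwarz and \eqref{eq:moment},
\begin{align*}
  \Gamma^k_\theta(\tau\chi^2\bar g)
  &\ge-\tau\,\E\bigl[(x+\Delta)^2\bigl(2\ip{\bar g}Z+\tau\norm{\bar g}^2\bigr)\bigr]\\
  &\ge\tau x^2\bigl(\Gamma^k_\theta(\bar g)+(1-\tau)s^2\bigr)-C(x\sigma s+\sigma^2)
  \ \ge\ \tau x^2\,\Gamma^k_\theta(\bar g)-\frac{C'\sigma^2}{1-\tau},
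\end{align*}
with absolute constants $C,C'$. Here $x=1$ at $\theta=0$, and $x=0$ for
$\norm\theta\ge e^{1/\omega}$. Choose $\tau$ near $1$, then $\omega$ small, then $k$
large. The function $\tau\chi^2\bar g$ then satisfies both conclusions with
$\varepsilon/2$ in place of $\varepsilon$.

This function is supported in a ball and is square integrable for Lebesgue measure.
Approximate it in that norm by continuous functions supported in a fixed larger ball.
The change in $\Gamma^k_\theta$ is $o(1)e^{-c\norm\theta^2}$, uniformly in $\theta$, for
some $c>0$. A close enough approximation serves as $g_0$.
\end{proof}

For a correction $h:\R^d\to\R^d$, write $\Gain_F(h)=r_d-\Risk(\bar\rho+h,F)$. This is
concave in $h$. Suppose we condition on the interval of a fixed partition in which each
observation falls. Then the sum of the ranks in an interval $(t,t']$ is determined, and
each $F(X_j)$ with $X_j$ in that interval has mean $(F(t)+F(t'))/2$. The next two lemmas
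use this fact.

\begin{lemma}[\citealp{Brown1988}]
\label{lem:brown}
Fix $t$, and let $p=F(t)$ and $n_-=\#\{j:X_j\le t\}$. Let $h^{\mathrm B}_j$ equal
$-(d-n_-)/(2d(d+1))$ if $X_j\le t$, and $n_-/(2d(d+1))$ otherwise. Then
\[
  \Gain_F(h^{\mathrm B})=\frac{(d-1)\,p(1-p)}{4(d+1)^2}.
\]
\end{lemma}

\begin{proof}
The average of $F(X_j)-\bar\rho_j$ has conditional mean
$\frac p2-\frac{n_-+1}{2(d+1)}$ on the left of $t$ and $\frac p2-\frac{n_-}{2(d+1)}$ on
the right. So $\sum_jh^{\mathrm B}_j(F(X_j)-\bar\rho_j)$ has conditional mean
$n_-(d-n_-)/(4d(d+1)^2)$. This is also the value of $\sum_j(h^{\mathrm B}_j)^2$. Take
expectations.
\end{proof}

From now on $k$ is fixed, and constants may depend on it. Choose thresholds with
$F_*(t_i)=i/k$, where $t_0=-\infty$ and $t_k=\infty$. For a distribution function $H$,
let $[H]=f^\flat\in V_k$, where $f(i/k)=H(t_i)-i/k$. With $F_d$ the empirical
distribution function, put
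\[
  Y=\sqrt d\,[F_d],\qquad\theta=\sqrt d\,[F].
\]
Then $Y-\theta=d^{-1/2}\sum_j\zeta_j$, where the $\zeta_j$ are independent, identically
distributed and centered, with $\norm{\zeta_j}\le1$. Their covariance satisfies
$\norm{\Sigma_F-\Sigma}\le C\norm\theta/\sqrt d$. Hoeffding's inequality gives,
uniformly in $F$ and $d$,
\begin{equation}
  \Pr(\norm{Y-\theta}>s)\le Ce^{-cs^2}.
  \label{eq:hoeffding}
\end{equation}
Let $\nu$ be the step function equal to $k(F_d(t_i)-F_d(t_{i-1}))$ on cell $i$. Then
$\norm{\nu-1}_\infty\le C\norm Y/\sqrt d$. Let $b>0$ be so small that
$\norm{[H]}\le3b$ forces $H(t_i)-H(t_{i-1})\ge1/(2k)$ for all $i$.

Let $g:V_k\to V_k$ be supported in $\norm y\le2b\sqrt d$. When $X_j\in(t_{i-1},t_i]$,
define $h^g_j$ to be the value of $d^{-1/2}g(Y)/\nu$ on cell $i$. The mean rank in that
interval is $\frac12\bigl(dF_d(t_{i-1})+dF_d(t_i)+1\bigr)$. Conditioning as above, and
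reading $0/0$ as $0$, we obtain
\begin{equation}
  \Gain_F(h^g)=-\E\bigl[2\ip{g(Y)}{Y-\theta+e_d}+\ip{g(Y)/\nu}{g(Y)}\bigr],
  \label{eq:gain}
\end{equation}
where $e_d$ is a random step function with $\norm{e_d}_\infty\le d^{-1/2}$.

\begin{lemma}
\label{lem:tail}
Let $c_*=1/20000$, and let $b$ be small enough in terms of $k$. For each
$\beta\in(0,1/4]$ and all large $d$ there is a function $g_1$, supported in
$\norm y\le2b\sqrt d$ and bounded uniformly in $d$, such that for every $F$
\[
  \Gain_F(h^{g_1})\ge
  \begin{cases}
    \frac{c_*}8\,(2+\norm\theta^2)^{-1-\beta}&\text{if }\norm\theta\le b\sqrt d/2,\\[2pt]
    -C_b\,d^{-1-\beta}&\text{otherwise.}
  \end{cases}
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto three leading eigenvectors of $\Sigma$. Put
\[
  \phi(y)=(1+\norm y^2)^{-1-\beta},\qquad f(y)=-c_*\,\phi(y)\,\Sigma^{-1}Py.
\]
Then $\norm f^2\le10^4c_*^2\phi=c_*\phi/2$, and
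\[
  \tr(\Sigma\nabla f)=-c_*\phi\Bigl(3-2(1+\beta)\frac{\norm{Py}^2}{1+\norm y^2}\Bigr)
  \le-\frac{c_*}2\phi.
\]
Hence
\begin{equation}
  2\tr(\Sigma\nabla f)+\norm f^2\le-c_*\phi/2.
  \label{eq:stein}
\end{equation}
Let $g_1(y)=f(y)\chi_1(\norm y/(b\sqrt d))$, where $\chi_1$ is a fixed smooth cutoff
equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Once $b\sqrt d\ge1$, we have
\[
  \norm{g_1}\le C\norm y\phi,\qquad \norm{\nabla g_1}+\norm{\nabla^2g_1}\le C\phi,
\]
with $C$ independent of $b$, $\beta$ and $d$.

The vector $Y'=Y-\zeta_1/\sqrt d$ is independent of $\zeta_1$, and $\phi$ changes by a
bounded factor over unit distances. Taylor's formula therefore gives
\begin{align*}
  \E\ip{g_1(Y)}{Y-\theta}&=\sqrt d\,\E\ip{g_1(Y)-g_1(Y')}{\zeta_1}\\
  &=\E\tr(\Sigma_F\nabla g_1(Y))+O(d^{-1/2})\,\E\phi(Y).
\end{align*}
By \eqref{eq:gain}, $\Gain_F(h^{g_1})=\E\Xi+O(d^{-1/2})\E\phi(Y)$, where
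\[
  \Xi=-2\tr(\Sigma_F\nabla g_1(Y))-2\ip{g_1(Y)}{e_d}-\ip{g_1(Y)/\nu}{g_1(Y)}.
\]
We always have $|\Xi|\le C\phi(Y)$. If $\norm\theta>b\sqrt d/2$, then
$\E\phi(Y)\le C_bd^{-1-\beta}$ by \eqref{eq:hoeffding}, which proves the second case.

Suppose $\norm\theta\le b\sqrt d/2$. Outside an event of probability exponentially small
in $d$, we have $\norm Y<b\sqrt d$. There $g_1=f$ near $Y$, and \eqref{eq:stein} gives
$\Xi\ge(c_*/2-Cb)\phi(Y)$. Take $b$ with $Cb\le c_*/4$. By Jensen's inequality,
$\E\phi(Y)\ge(2+\norm\theta^2)^{-1-\beta}$. This is at least a constant times
$d^{-5/4}$, so the exponentially small error is absorbed for large $d$. The first case
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normalizers}]
\emph{Upper bound.} Let $g$ satisfy $\Gamma_\theta(g)\ge0$ on $H^1_0$, and let
$\eta\in(0,1/2)$. Take $k$ and $g_0$ from Lemma~\ref{lem:truncate} with
$\varepsilon=\eta c_*/32$, and take $b$ from Lemma~\ref{lem:tail}. Since $g_0$ has
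compact support, \eqref{eq:hoeffding} and \eqref{eq:gain} give
\begin{equation}
  |\Gain_F(h^{g_0})|\le Ce^{-c\norm\theta^2}
  \label{eq:g0tail}
\end{equation}
for all large $d$ and all $F$. Choose $L_0$ such that the right side is at most
$\frac{\eta c_*}8(2+\norm\theta^2)^{-5/4}$ for $\norm\theta\ge L_0$. Then choose
$\beta\in(0,1/4]$ with $(2+L_0^2)^{-\beta}\ge1/2$. Put
\[
  h=(1-2\eta)h^{g_0}+\eta h^{g_1}+\eta h^{\mathrm B},
\]
where $h^{\mathrm B}$ uses the threshold $t_1$, so that $p=F(t_1)$. By concavity,
$\Gain_F(h)$ is at least the same combination of the three gains. We show that this
combination is nonnegative for all $F$ once $d$ is large. The third gain is always
nonnegative.

\emph{Case 1: $\norm\theta\le L_0$.} By the central limit theorem and \eqref{eq:gain},
$\Gain_F(h^{g_0})-\Gamma^k_\theta(g_0)\to0$ uniformly on this range. The first term is
thus at least $-\varepsilon/(2+\norm\theta^2)-o(1)$. The second is at least
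$2\varepsilon/(2+\norm\theta^2)$ by Lemma~\ref{lem:tail}.

\emph{Case 2: $L_0<\norm\theta\le b\sqrt d/2$.} The second term covers the bound
\eqref{eq:g0tail}, by the choice of $L_0$.

\emph{Case 3: $b\sqrt d/2<\norm\theta\le3b\sqrt d$.} The first two terms are at least
$-O(d^{-1-\beta})$. Both $p$ and $1-p$ are at least $1/(2k)$, so the third is at least a
positive constant times $1/d$.

\emph{Case 4: $\norm\theta>3b\sqrt d$.} By \eqref{eq:gain}, the first two terms are at
least $-C\sqrt d\,\Pr(\norm Y\le2b\sqrt d)$. On that event some pair of observations
lies on opposite sides of $t_1$. Take a union bound over the pair, and apply Hoeffding's
inequality to the other $d-2$ observations. This bounds the probability by
$Cd^2p(1-p)e^{-cd}$. The third term is at least a positive constant times $p(1-p)/d$,
which covers this loss.

Hence $\bar\rho+h\in\mathcal D_d$ for all large $d$. At $F_*$ we have $\theta=0$, so
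\[
  \liminf_{d\to\infty}\Gain_{F_*}(h)\ge(1-2\eta)(\Gamma_0(g)-\varepsilon).
\]
The supremum of $\Gamma_0(g)$ over the permitted $g$ is $(1-\kappa)/6$, and
$r_d\to1/6$. Letting $\eta\to0$ shows that the limit superior in the theorem is at most
$\kappa$.

\emph{Lower bound.} This is the usual passage to a limit experiment. Suppose
$Q^{(d)}\in\mathcal D_d$ and $\Risk(Q^{(d)},F_*)\to\kappa'/6$ along a subsequence. Put
$U_j=F_*(X_j)$, and let $Q_{(j)}$ be the output attached to $X_{(j)}$. Define
$T_d\in L^2$ to equal $\sqrt d\,(Q_{(j)}-U_{(j)})$ on $(\frac{j-1}d,\frac jd]$. Then
$\E_{F_*}\norm{T_d}^2=\Risk(Q^{(d)},F_*)$.

Let $\theta=\sum_l\theta_l\sqrt2\sin(\pi l\,\cdot)/(\pi l)$ be a finite sum. For large
$d$, $F_\theta=F_*+d^{-1/2}\theta\circ F_*$ is a continuous distribution function. Under
$F_\theta$ the loss equals $\norm{T_d-\theta(U_{(\lceil d\,\cdot\,\rceil)})}^2$, and
$\theta(U_{(\lceil d\,\cdot\,\rceil)})\to\theta$ in mean square. Therefore
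\[
  \limsup_{d}\E_{F_\theta}\norm{T_d-\theta}^2\le1/6.
\]
Put $\xi_{l,d}=d^{-1/2}\sum_j\sqrt2\cos(\pi lU_j)$. Under $F_*$, the log likelihood
ratio of $F_\theta$ is $\sum_l(\theta_l\xi_{l,d}-\theta_l^2/2)+o_P(1)$. Along a further
subsequence, the sine coefficients of $T_d$ and the $\xi_{l,d}$ converge jointly in law
in the product topology. Call the limit $(T,\xi)$. The $\xi_l$ are independent standard
normals, and Fatou's lemma gives $T\in L^2$ with $\E\norm T^2\le\kappa'/6$. Le Cam's
third lemma \citep[Theorem~6.6]{vanderVaart1998} says that the limit law under
$F_\theta$ is this law reweighted by the limiting likelihood ratio. By Fatou's lemma
again,
\[
  \E\Bigl[\norm{T-\theta}^2\exp\sum_l\bigl(\theta_l\xi_l-\theta_l^2/2\bigr)\Bigr]\le\frac16.
\]
By Jensen's inequality, both bounds remain true with $\E[T\mid\xi]$ in place of $T$. The
last bound extends to all $\theta\in H^1_0$ by truncating the series and applying
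Fatou's lemma once more. Regard $\E[T\mid\xi]$ as a function of the bridge
$\sum_l\xi_l\sqrt2\sin(\pi l\,\cdot)/(\pi l)$. By the Cameron--Martin formula it is a
permitted rule in \eqref{eq:kappa}. Hence $\kappa'\ge\kappa$.
\end{proof}

\end{document}
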